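# A short proof of convergence for streaming constrained logistic regression with online standardized data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lalloué, Monnez and Albuisson proved that a projected stochastic gradient process for binary logistic regression converges almost surely when the covariates are standardized online. We give a shorter and more elementary proof, based on the distance from the process to a small ball around the parameter. The only probabilistic limit theorem used is the strong law of large numbers. The proof needs no Robbins–Siegmund lemma, no martingale convergence theorem and no estimate of the bias due to standardization. It also uses weaker assumptions: second moments replace fourth moments, and one step-size condition disappears.

**KEYWORDS**

Almost sure convergence; Data stream; Logistic regression; Online standardization; Stochastic approximation; Stochastic gradient

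## 1. Introduction

### 1.1. Background

Covariates arriving in a stream can only be centered and scaled with running estimates of their means and variances. A stochastic gradient computed from such data is biased. Following work on linear regression [2], Lalloué, Monnez and Albuisson ([6], Theorem 2.1) showed that the projected stochastic gradient process for logistic regression still converges almost surely.

Their proof bounds the bias and shows that its total effect is finite. The present proof uses only a sign. Once the standardization is accurate enough, the mean gradient points outward everywhere on a given small sphere around the parameter. Since the logistic function is increasing, the mean gradient then also points outward everywhere beyond that sphere.

Subsection 1.2 fixes the model and Subsection 1.3 discusses earlier arguments. Section 2 states the theorem, Section 3 gives two applications and Section 4 concludes. The complete proof is in Appendix A. Appendix B adapts it to linear regression, which the proof in [6] also covers.

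### 1.2. Formulation of the problem

We keep the notation of [6]: a prime denotes transposition, and a.s. means almost surely.

The covariates $R^1,\dots,R^p$ are real random variables with standard deviations $\sigma^1,\dots,\sigma^p$, and the response $S$ takes values in $\{0,1\}$. A categorical covariate is not rescaled, which amounts to setting $\sigma^k=1$. Put

$$R=(R^1\ \dots\ R^p\ 1)',\qquad m=(E[R^1]\ \dots\ E[R^p]\ 0)',$$

$$\Gamma=\operatorname{diag}(1/\sigma^1,\dots,1/\sigma^p,1),\qquad Z=\Gamma(R-m).$$

The last coordinate of $Z$ equals 1. The logistic model is $E[S\mid Z]=h(\theta'Z)$, where $h(t)=1/(1+e^{-t})$. We use it only through its consequence

$$E\big[Z\,(h(\theta'Z)-S)\big]=0. \tag{1}$$

The parameter $\theta$ belongs to a given closed convex set $K\subseteq\mathbb R^{p+1}$. This set may be unbounded, and $\theta$ may lie on its boundary.

### 1.3. Comparison with other proofs

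**A.** The proof in [6] is the only earlier proof of this theorem known to us. It decomposes the gradient using three mean value expansions and controls the resulting terms with four auxiliary random sequences. It imports a summability lemma for the standardization errors ([2], Lemma 5) and the Robbins–Siegmund lemma [9]. Finally, it identifies the limit through a lower bound on an eigenvalue. Appendix A uses none of these steps.

**B.** The closest general results do not give a shortcut. Geiersbach and Pflug ([4], Theorem 3.6) allow a biased gradient, but require the essential supremum of the bias to be summable against the step-sizes. Jiang and Shanbhag ([5], Subsection 2.2) learn an auxiliary parameter simultaneously, but assume strong convexity or a bounded constraint set. Both arguments rely on supermartingale convergence.

**C.** Two ideas used here come from earlier work.

The first is to require progress only outside a neighborhood of the target. It goes back to Dvoretzky [3] and was given a supermartingale treatment in [9]. More recently, Liu, Xie and Zhang [8] applied the Robbins–Siegmund lemma to the squared distance to an interval. Li, Luo and Zhang [7] used the squared distance beyond a radius to handle a predictable bias.

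The second is to deduce convergence to zero from a convergent weighted series and a bound on increments. This appears in Alber, Iusem and Solodov ([1], Proposition 2), with a stochastic version in ([4], Proposition 3.2).

**D.** Our contribution is to combine these ideas with two observations. Online standardization is multiplication by a matrix tending to the identity, so continuity can replace the bias estimates. Moreover, the drift of the squared distance to a ball controls the *first* power of that distance, so an absolutely convergent series can replace martingale convergence. No result from the papers cited above is invoked in the proof.

## 2. Approach: Distance from the process to a ball

### 2.1. Definition and convergence

Let $(R_j,S_j)$, $j\ge1$, be independent copies of $(R,S)$, and let $Z_j=\Gamma(R_j-m)$. The indices are divided into consecutive batches $I_1,I_2,\dots$ of prescribed sizes $m_n\ge1$.

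Form $\widehat R_{n-1}$ and $\widehat\Gamma_{n-1}$ in the same way as $m$ and $\Gamma$, using the sample means and sample standard deviations of the first $n-1$ batches. Scale factors fixed at 1 remain equal to 1. If an entry is undefined, because there are too few observations or a sample variance vanishes, it may be given any finite value determined by the past. Set

$$\widetilde Z_j=\widehat\Gamma_{n-1}\big(R_j-\widehat R_{n-1}\big),\qquad j\in I_n. \tag{2}$$

Write $\Pi$ for the Euclidean projection onto $K$. Given deterministic step-sizes $a_n$ and an initial value $X_1$ independent of the stream, the processes studied in [6] are

$$X_{n+1}=\Pi(X_n-a_nG_n),\qquad G_n=\frac1{m_n}\sum_{j\in I_n}\widetilde Z_j\big(h(X_n'\widetilde Z_j)-S_j\big), \tag{3}$$

$$\overline X_n=\frac1n\sum_{i=1}^nX_i. \tag{4}$$

Our assumptions are:

**(H1a)** No non-trivial affine combination of $R^1,\dots,R^p$ vanishes a.s.

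**(H1b′)** $E\|R\|^2<\infty$.

**(H2′)** $a_n>0$, $\sum_n a_n=\infty$ and $\sum_n a_n^2<\infty$.

**Theorem 2.1.** *If H1a, H1b′ and H2′ hold, then $X_n\to\theta$ and $\overline X_n\to\theta$ a.s.*

The proof is given in Appendix A.

**Remark 1.** Theorem 2.1 of [6] has the same conclusion and assumes in addition that $E\|R\|^4<\infty$ and $\sum_n a_n/\sqrt n<\infty$. It is therefore a special case.

### 2.2. Discussion and extensions

**A.** Let $T_n$ be the $\sigma$-field of the information available before step $n$. The observations of batch $I_n$ are independent of $T_n$. The proof uses only the following property of the standardization, where $I$ is the identity matrix:

$$\widetilde Z_j=A_nZ_j\ \text{ for } j\in I_n,\qquad A_n\text{ is }T_n\text{-measurable},\qquad A_n\to I\ \text{ a.s.} \tag{5}$$

Any a.s. consistent estimators of $m$ and $\Gamma$ computed from the past are thus allowed, however slowly they converge. This includes estimators initialized with a preliminary sample, as in the experiments of [6].

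**B.** Only equation (1) is needed, so the logistic model may be misspecified as long as (1) has a solution in $K$.

## 3. Application

### 3.1. Step-size

Let $b,c>0$, let $\tau\ge1$ be an integer and let $1/2<\alpha\le1$. Both choices tested in [6], namely $a_n=c(b+n)^{-\alpha}$ and $a_n=c(b+\lfloor n/\tau\rfloor)^{-\alpha}$, satisfy H2′. So does $a_n=1/(\sqrt n\,\ln(n+1))$, which the assumptions of [6] exclude.

### 3.2. Time-varying means and variances

Suppose that $R_j=m(n)+\Gamma(n)^{-1}Z_j$ for $j\in I_n$, where the $(Z_j,S_j)$ are still independent copies of $(Z,S)$. Replace (2) by $\widetilde Z_j=\Phi_n(R_j-\Theta_n)$, with $T_n$-measurable estimators $\Theta_n$ and $\Phi_n$.

With $e=(0\ \dots\ 0\ 1)'$, we have $\widetilde Z_j=A_nZ_j$ for

$$A_n=\Phi_n\Gamma(n)^{-1}+\Phi_n\big(m(n)-\Theta_n\big)e'.$$

Hence (5) holds, and the conclusion of Theorem 2.1 remains true, whenever $\Phi_n\Gamma(n)^{-1}\to I$ and $\Phi_n(m(n)-\Theta_n)\to0$ a.s. The corresponding extension in ([6], Subsection 2.2) imposes summability conditions on the estimation errors, which are not needed here.

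## 4. Conclusion

Convergence of the online standardized process follows from consistency of the standardization, monotonicity of the logistic function and one telescoping sum. Measuring the distance to a ball removes the bias computations and both auxiliary lemmas of the original proof. The only moments required are those needed to define the standardized variables.

## Appendix A. Proof of the convergence theorem

Vectors carry the Euclidean norm and matrices the associated operator norm. By H1a, every $\sigma^k$ is positive and $P(u'Z\ne0)>0$ for every $u\neq0$.

*Proof.* **Part 1. Standardization is a matrix tending to the identity.**

Let $e=(0\ \dots\ 0\ 1)'$. Since $e'Z_j=1$, we have $\widetilde Z_j=A_nZ_j$ for $j\in I_n$, where

$$A_n=\widehat\Gamma_{n-1}\big(\Gamma^{-1}+(m-\widehat R_{n-1})e'\big).$$

This matrix is $T_n$-measurable. The strong law of large numbers, applied to each $R^k$ and its square, gives $A_n\to I$ a.s.

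The new batch is independent of $T_n$, so the conditional mean of $G_n$ given $T_n$ is $g(A_n,X_n)$, where

$$g(A,x)=E\big[AZ\,(h(x'AZ)-S)\big].$$

As $|h-S|\le1$, the function $g$ is continuous by dominated convergence.

**Part 2. The mean gradient points outward beyond a small ball.**

Fix $\varepsilon>0$. For every unit vector $u$, equation (1) and the strict monotonicity of $h$ give

$$u'g(I,\theta+\varepsilon u)=E\big[u'Z\,\big(h(\theta'Z+\varepsilon u'Z)-h(\theta'Z)\big)\big]>0.$$

By continuity of $g$ and compactness of the unit sphere, there is $\delta\in(0,1]$ such that

$$u'g(A,\theta+\varepsilon u)\ge\delta\qquad\text{whenever }\|u\|=1\text{ and }\|A-I\|\le\delta. \tag{A1}$$

For all real $b$ and $w$, the map $t\mapsto w\,h(b+tw)$ is non-decreasing. Taking $b=\theta'AZ$ and $w=u'AZ$ shows that $t\mapsto u'g(A,\theta+tu)$ is non-decreasing. The bound (A1) therefore holds at $\theta+tu$ for every $t\ge\varepsilon$.

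Let $B$ be the closed ball with center $\theta$ and radius $\varepsilon$. Let $v(x)$ be $x$ minus its nearest point in $B$, so that $v(\theta+tu)=(t-\varepsilon)^+u$ for $t\ge0$ and $\|u\|=1$. We have shown that

$$v(x)'g(A,x)\ge\delta\|v(x)\|\qquad\text{for all }x,\text{ whenever }\|A-I\|\le\delta. \tag{A2}$$

**Part 3. A telescoping sum.**

Since $\theta\in K$, the projection $\Pi$ does not increase the distance to $\theta$, and so does not increase the distance to $B$. Since $X_n-v(X_n)\in B$, it follows that

$$\|v(X_{n+1})\|\le\operatorname{dist}(X_n-a_nG_n,B)\le\|v(X_n)-a_nG_n\|.$$

Fix positive integers $N$ and $L$. For $n\ge N$, define

$$\Omega_n=\big\{\|v(X_N)\|\le L\text{ and }\|A_k-I\|\le\delta\text{ for }N\le k\le n\big\}\in T_n,$$

$$V_n=\mathbf 1_{\Omega_n}v(X_n),\qquad H_n=\mathbf 1_{\Omega_n}G_n.$$

The events $\Omega_n$ decrease, so

$$\|V_{n+1}\|\le\|V_n-a_nH_n\|. \tag{A3}$$

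On $\Omega_n$ we have $\|A_n\|\le2$, whence $\|H_n\|^2\le\frac4{m_n}\sum_{j\in I_n}\|Z_j\|^2$. Put $C=2(E\|Z\|^2)^{1/2}$. This bound and (A2) give

$$E\big[\|H_n\|^2\mid T_n\big]\le C^2,\qquad E\big[V_n'H_n\mid T_n\big]\ge\delta\|V_n\|. \tag{A4}$$

Since $\|V_N\|\le L$, induction using (A3) shows that every $V_n$ is square integrable. Squaring (A3) and taking expectations yields

$$E\|V_{n+1}\|^2\le E\|V_n\|^2-2\delta a_nE\|V_n\|+C^2a_n^2.$$

Summing over $n$, we obtain

$$2\delta\sum_{n\ge N}a_nE\|V_n\|\le L^2+C^2\sum_{n\ge N}a_n^2<\infty. \tag{A5}$$

**Part 4. The same sum controls the upward moves.**

By (A3), $\|V_{n+1}\|^2\le\|V_n\|^2+W_n$, where

$$W_n=2a_n\|V_n\|\,\|H_n\|+a_n^2\|H_n\|^2\ge0.$$

By (A4), $E[\|H_n\|\mid T_n]\le C$, so $E[W_n]\le2Ca_nE\|V_n\|+C^2a_n^2$. By (A5), both $\sum_n a_n\|V_n\|$ and $\sum_nW_n$ have finite expectation, and hence are finite a.s.

As $\sum_na_n=\infty$, convergence of the first series forces $\liminf_n\|V_n\|=0$. Convergence of the second then gives

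$$\limsup_{k\to\infty}\|V_k\|^2\le\inf_{n\ge N}\Big(\|V_n\|^2+\sum_{k\ge n}W_k\Big)=0\quad\text{a.s.}$$

Thus $v(X_n)\to0$ a.s. on $\bigcap_{n\ge N}\Omega_n$. Because $A_n\to I$ a.s., the union of these events over all $N$ and $L$ has probability one. Therefore $\limsup_n\|X_n-\theta\|\le\varepsilon$ a.s.

Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves that $X_n\to\theta$ a.s. The Cesàro means $\overline X_n$ have the same limit. □

## Appendix B. Additional result for linear regression

This appendix is not needed for Theorem 2.1.

**Proposition B.1.** *Let $h(t)=t$, let $S$ be real-valued, and let $\theta\in K$ satisfy (1). Assume H1a, H2′, $E\|R\|^4<\infty$ and $E[S^2\|R\|^2]<\infty$. Then $X_n\to\theta$ and $\overline X_n\to\theta$ a.s.*

*Proof.* We use the notation of Appendix A. The function $g(A,x)=AE[ZZ']A'x-AE[ZS]$ is continuous and $h$ is strictly increasing, so (A1) holds as before.

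The map $t\mapsto u'g(A,\theta+tu)$ is now affine with slope $E[(u'AZ)^2]$. This slope is continuous in $(A,u)$, and it is positive when $A=I$ and $\|u\|=1$. After decreasing $\delta$, it is at least $\delta$ on the set in (A1). Thus (A2) improves to

$$v(x)'g(A,x)\ge\delta\|v(x)\|\big(1+\|v(x)\|\big).$$

For $\|A\|\le2$ we have $\|AZ(x'AZ-S)\|\le4\|Z\|^2\|x\|+2\|Z\|\,|S|$. Also $\|x\|\le\|\theta\|+\varepsilon+\|v(x)\|$. Hence, for some new finite constant $C$,

$$E\big[\|H_n\|^2\mid T_n\big]\le C^2(1+\|V_n\|)^2.$$

By (A3) and induction, every $V_n$ is again square integrable. Put $q_n=E[\|V_n\|(1+\|V_n\|)]$, so that $E[(1+\|V_n\|)^2]\le1+2q_n$. Then

$$E\|V_{n+1}\|^2\le E\|V_n\|^2-2(\delta-C^2a_n)a_nq_n+C^2a_n^2,$$

$$E[W_n]\le2Ca_nq_n+C^2a_n^2(1+2q_n).$$

Since $a_n\to0$, summing the first inequality from a large enough index gives $\sum_na_nq_n<\infty$. Consequently $\sum_na_nE\|V_n\|$ and $\sum_nE[W_n]$ are finite, and the rest of Part 4 applies unchanged. □
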